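# When Is a Multi-Rejection Sample Independent?

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-rejection sampling reuses the $n$ observations of an adaptive experiment to imitate a dataset of size $k$ from a new policy. Its existing justification concerns a single draw from proposals fixed in advance, whereas the error of an estimator depends on the joint law of all $k$ draws. We determine how large $k$ can be before this law departs from an i.i.d. law. For fixed logging policies the threshold is $k\asymp n/\Gamma$, where $\Gamma$ is the Hilbert–Schmidt norm of their overlap operator. Adaptive logs bring in two further quantities, and we show that neither can be dropped. For a $d$-parameter policy updated in $T$ batches, with bounded pooled importance ratios, $k\ll n/(dT\log n)$ suffices whether or not the policy converges. Our main tool is a $\chi^2$ Poisson approximation for thinned adapted sequences that needs no mixing assumption. It also gives a finite de Finetti theorem for adapted sequences, which sharpens the known condition even for independent variables.

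## 1 Introduction

In many experiments a treatment can be encouraged but not assigned, and the choice of encouragements strongly affects the precision of the resulting estimate. The DIA algorithm of Chandak et al. (2024) makes this choice adaptively. To score a candidate policy, it selects $k$ logged observations that should resemble data from that policy, and refits a black-box estimator on them.

Ordinary rejection sampling would return exactly i.i.d. data, but it needs every past policy to cover the candidate. DIA therefore uses *multi-rejection sampling*, which divides by the average of the past propensities. Chandak et al. verify that, for fixed proposals, the accepted points have the correct mean measure. This leaves their joint law open. If the log alternates between two instruments and the candidate is uniform, every point is accepted, and the result is far too balanced to be i.i.d. One may hope that a small subsample hides such defects. We ask how small it must be, and make two contributions.

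**1. The range of validity of the sampler.** We bound the total variation distance between its output and an i.i.d. sample, for any rule of adaptation. We give a matching threshold for every non-adaptive log, and lower bounds for the two costs of adaptivity.

**2. Poisson and de Finetti approximations without independence.** After an adapted sequence is thinned at a small constant rate, its distance from a Poisson process is controlled by two quantities evaluated at the end of the sequence. Neither the length of the sequence nor the size of the sample space appears separately.

The closest result is that of Han and Niles-Weed (2026). For independent, non-identically distributed variables, they show that a uniform $k$-subsample is nearly i.i.d. if $k=o(n/\sqrt{\sum_i\mu_i})$, where $\mu_i\in[0,1]$ are the nontrivial eigenvalues of the overlap matrix. We replace $\sum_i\mu_i$ by $\sum_i\mu_i^2$, which is sharp, and allow adapted sequences. Appendix A discusses other work.

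## 2 Background and Problem Setup

A sample $S=(X,Z,A,Y)$ consists of a covariate, an instrument from a finite set $\mathcal Z$, a treatment and an outcome. All spaces are standard Borel. Under a policy $\pi$, the covariate has a fixed law, $Z\sim\pi(\cdot|X)$, and $(A,Y)$ has a fixed law given $(X,Z)$. We write $P_\pi$ for the law of $S$, and $\pi(s)$ for $\pi(z|x)$.

At time $t\le n$, the experimenter chooses $\pi_t$ from the history and observes $S_t\sim P_{\pi_t}$. Fix a target policy $\pi'$ and let $P'=P_{\pi'}$. Define
$$\bar\pi=\frac1n\sum_t\pi_t,\qquad \bar\rho=\frac{\pi'}{\bar\pi},\qquad \bar\rho_{\max}=\sup_s\bar\rho(s),$$
with $\bar\rho=0$ where $\pi'=0$. The sampler accepts each $S_t$ independently with probability $\bar\rho(S_t)/\bar\rho_{\max}$. It returns a uniformly random ordered $k$-subset $D_k$ of the accepted samples. If there are too few, or if $\bar\rho_{\max}=\infty$, it returns a failure symbol $\bot$.

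Let $r_t=\pi_t/\bar\pi$. The *overlap operator* on $L^2(P')$ and its Hilbert–Schmidt norm are given by
$$R=\frac1n\sum_t r_t\otimes r_t,\qquad \Gamma^2=\|R\|_{\rm HS}^2=\frac1{n^2}\sum_{t,t'}\Big(\int r_tr_{t'}\,dP'\Big)^2 .$$
If $T$ distinct policies were used, then $\Gamma\le\bar\rho_{\max}\sqrt{\min(|\mathcal Z|,T)}$ (Lemma 2). In an adaptive experiment these objects are random.

**Assumption 1.** There are constants $\rho,\gamma\ge1$ and $\varepsilon\in[0,1/2]$, and non-random policies $\beta_1,\dots,\beta_M$, such that with probability at least $1-\delta$:

- **(a) Coverage:** $\bar\rho_{\max}\le\rho$.
- **(b) Overlap:** $\Gamma\le\gamma$.
- **(c) Approximation:** for some $j$, $|\bar\pi-\beta_j|\le\varepsilon\beta_j$ on $\{\pi'>0\}$.

In (c), one can take $M=1$ if the pooled policy concentrates. Otherwise one can take a net of the policy class.

**Problem Statement:** Find the sizes $k$ for which
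$$\mathrm{err}_k=\mathrm{TV}\big(\mathrm{Law}(D_k),\,P'^{\otimes k}\big)$$
is small. This quantity bounds the bias incurred in evaluating any estimator under any $[0,1]$-valued loss. Throughout, $C$ denotes a universal constant.

## 3 Approach

We compare the accepted samples with a Poisson process, whose points are i.i.d. given their number. There are two obstacles.

- **Challenge 1:** Coupling one round at a time costs the sum of the squared acceptance rates, which is at least of order $k^2/n$. This stops at $k=\sqrt n$. Sharper bounds for independent variables start from a product formula for the generating function, which an adaptive log lacks.
- **Challenge 2:** The acceptance probability of $S_t$ involves later policies, which may have been fitted to $S_t$. It is therefore not predictable.

### 3.1 A Supermartingale of Kernels

A $\chi^2$ bound against a Poisson process is equivalent to an inequality between two positive semidefinite kernels. Unlike a product formula, such an inequality survives conditional expectations, so we can prove it one round at a time.

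In each round we divide the generating function by the exponential of its predictable linear and quadratic terms. What remains is a supermartingale in the positive semidefinite order, up to a small cost. We restore the removed terms only at the end, path by path. This is why only terminal quantities enter the bound.

### 3.2 Conditioning on the Pooled Policy

For Challenge 2, we condition on the event that $\bar\pi$ is near $\beta_j$, and use $\beta_j$ in the acceptance rule. On average, conditioning costs $\log M$ in relative entropy. We pay this cost for a sample $b$ times larger than needed and split that sample into $b$ parts. Each part then carries at most a fraction $1/b$ of the cost.

## 4 Theory

This section summarizes the results. Formal statements and proofs are in Appendices B–D.

**Property 1 (Informal).** Under Assumption 1, for $k\le n/(128\rho)$,
$$\mathrm{err}_k^2\lesssim\Big(\frac{k\gamma}{n}\Big)^2+k\varepsilon^2+\frac kn\Big(\rho\log M+\gamma\sqrt{\log M}\Big)+\delta+e^{-k/2}$$
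(Theorem 2).

The first term measures how much more balanced the log is than an i.i.d. sample. For fixed policies we may take $M=1$ and $\varepsilon=\delta=0$. The first term then locates the threshold for every log.

**Property 2 (Informal).** Let the policies be non-random, with $k\to\infty$ and $k\le n/(128\bar\rho_{\max})$. Then $\mathrm{err}_k\to0$ if $k\Gamma/n\to0$, and $\mathrm{err}_k\to1$ if $k\Gamma/n\to\infty$ (Theorems 2 and 3).

Adaptivity can lower this threshold even when $\rho$ and $\gamma$ are bounded.

**Property 3 (Informal).** There are two-batch designs with a binary instrument and $M=1$ for which $\mathrm{err}_k\to1$ once $k\varepsilon^2\to\infty$. There are others with $\varepsilon=0$ for which $\mathrm{err}_k\to1$ once $k\log M/n\to\infty$ (Theorem 4).

The kernel argument also applies outside experiment design.

**Property 4 (Informal).** Suppose the conditional laws of an adapted sequence average to a fixed law $P$, and let $R_0$ be their centered overlap operator. A uniform $k$-subsample, with $k\le n/32$, is within $\chi^2$ divergence $\mathbb E\exp(Ck^2\|R_0\|_{\rm HS}^2/n^2)-1$ of $P^{\otimes k}$. For independent variables this has the correct order whenever it is bounded (Corollary 1).

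## 5 Examples

**A. Fixed logs.** Suppose the log cycles through $\mathcal Z$ a whole number of times and the target is uniform. Then $\Gamma=\sqrt{|\mathcal Z|}$, which recovers the classical threshold for sampling without replacement.

Suppose instead that each round sends its own message with probability $a$ and a common default otherwise, and let $\pi'=\bar\pi$. The nontrivial eigenvalues are $n-1$ copies of $a$. For $a=n^{-1/2}$, round-by-round coupling certifies $k=o(n^{1/2})$, and the trace condition certifies $k=o(n^{3/4})$. Our bound certifies $k=o(n)$.

**B. Learned policies.** Suppose there are $T$ batches of fixed sizes, $n\ge4$, and $\bar\rho_{\max}\le\rho$. Each batch uses either a fixed policy or some $\pi_\varphi$, chosen by any rule. Here $\varphi$ lies in the unit ball of $\mathbb R^d$, and $\log\pi_\varphi(s)$ is $L$-Lipschitz in $\varphi$.

Take a net of radius $1/(2L\sqrt n)$ for each batch. Assumption 1 then holds with $\delta=0$, $\varepsilon=n^{-1/2}$, $\gamma=\rho\sqrt T$ and $\log M\le dT\log(3+4L\sqrt n)$. Hence, for $k\le n/(128\rho)$,
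$$\mathrm{err}_k^2\le C\Big(\frac{k\rho\,dT\log(3+4L\sqrt n)}{n}+e^{-k/2}\Big).$$
Chandak et al. use $k=n^\alpha$ with $\alpha\in[0.5,0.8]$, a range that round-by-round coupling does not reach. For a fixed policy class and fixed $\rho$ and $T$, the display covers every $\alpha\in(0,1)$.

## 6 Conclusion

Two effects limit the size of a multi-rejection sample: excess balance in the log, and dependence of the pooled policy on the data. We bounded both and showed that both occur.

We do not know whether the mixed term $k\gamma\sqrt{\log M}/n$ is needed. It vanishes when $M=1$, and another term absorbs it when $\gamma\le\rho\sqrt{\log M}$. Our constants are not optimized. The bounds control distributions and bounded losses, so unbounded losses need an additional tail condition.

# Appendix

## A Extended Discussion on Related Work

Pooled propensities originate in the balance heuristic of Veach and Guibas (1995). Off-policy evaluation with several loggers is studied by Agarwal et al. (2017) and Biswas and Zhu (2026), among others. Cornuet et al. (2012) note that adaptive proposals bias pooled weights. These works estimate means, whereas our object is the law of a whole dataset.

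Stam (1978) and Diaconis and Freedman (1980) compare sampling with and without replacement. Han and Niles-Weed (2024, 2026) extend the comparison to independent observations with different laws. When $\pi'=\bar\pi$, our $R$ has the nonzero spectrum of their overlap matrix. Its squared eigenvalues appear in a lower bound of Liang and Han (2025) for the fully shuffled sample. Subsampling under network dependence is treated in *Sharp rates for the asymptotic independence of subsamples under network dependence* (arXiv:2612.49079).

For independent points, Roos (2017, Proposition 3.1) gives a Poisson approximation in total variation. When every cell has a large expected count, his bound has order $p\operatorname{tr}Q$ in the notation of Theorem 1, while ours has order $p\|Q\|_{\rm HS}$. His can be smaller when cells are rare. Compensator bounds such as Brown's (1983) allow adaptivity, but pay the sum of squared jumps. Schuhmacher (2009) treats dependent thinnings by Stein's method.

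We borrow several ingredients. The link between $\chi^2$ divergences and Gaussian integrals of generating functions is used by Zacharovas and Hwang (2010) and Han and Niles-Weed (2024). The function $\psi$ below is a Weierstrass primary factor. Linear decay of relative entropy under thinning appears in Yu (2009). Charging $\log M$ for a data-dependent choice is in the spirit of Russo and Zou (2016). The new step is the kernel-valued supermartingale.

## B Poisson Approximation for Adapted Sequences

Let $\nu$ be a finite measure on a space $\mathcal S$. Let $\zeta_1,\dots,\zeta_n\in\mathcal S\cup\{\emptyset\}$ be adapted to a filtration $(\mathcal F_t)$, with
$$\Pr(\zeta_t\in ds\mid\mathcal F_{t-1})=q_t(s)\,\nu(ds)\quad\text{on }\mathcal S.$$
Norms and inner products refer to $L^2(\nu)$, and functions vanish at $\emptyset$. Put
$$\Lambda=\sum_tq_t,\qquad Q=\sum_tq_t\otimes q_t.$$
Let $\omega$ be the multiset obtained by keeping each nonempty $\zeta_t$ with probability $p$, using independent coins that are independent of $\mathcal F_n$. Write $\mathrm{Poi}(\mu)$ for the law of a Poisson process with mean measure $\mu$.

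**Theorem 1.** Let $0<p\le1/32$, and let $G\in\mathcal F_n$ be any event on which $\Lambda\le2$ $\nu$-almost everywhere. Then $\Pr(\omega\in\cdot\,,G)$ has a density $h$ with respect to $\mathrm{Poi}(p\nu)$, and
$$\int h^2\,d\mathrm{Poi}(p\nu)\le\mathbb E\Big[1_G\exp\Big(2p\|\Lambda-1\|^2+112\,p^2\|Q\|_{\rm HS}^2\Big)\Big].$$

**Remark 1.** If $\Pr(G)=1$, the left side is $1+\chi^2$. Some thinning is necessary. Indeed, take $p=1$ and $n$ sure points in a one-point space of mass $n$. Then $\Lambda=Q=1$, but the left side grows like $\sqrt n$.

### B.1 Preliminaries on Kernels

For symmetric kernels, write $K\preceq K'$ if $K'-K$ is positive semidefinite. This order is preserved by sums and expectations. By Schur's product theorem, it is also preserved by multiplication with a positive semidefinite kernel.

On a Euclidean space, let $K_L(f,g)=e^{\langle f,Lg\rangle}$. For operators $L,B\succeq0$, the exponential series gives
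$$K_L\preceq(1+\langle f,Bg\rangle)K_L\preceq K_{L+B}.\tag{1}$$

For $N>0$, the kernel $e^{Nuv}$ reproduces the space of entire functions $F(u)=\sum_jc_ju^j$ with finite norm
$$\|F\|_N^2=\sum_j\frac{|c_j|^2j!}{N^j}=\frac N\pi\int_{\mathbb C}|F(u)|^2e^{-N|u|^2}\,du$$
(Bargmann, 1961). We use two standard facts about reproducing kernels (Aronszajn, 1950).

- $F(u)F(v)\preceq cK(u,v)$ if and only if $F$ has squared norm at most $c$ in the space of $K$.
- If multiplication by $F$ maps the space of $K$ to that of $K'$ with squared norm at most $c$, then $F(u)F(v)K\preceq cK'$.

Finally, for real $a,b$ with $|b|<N$, a Gaussian integral gives
$$\|e^{au+bu^2/2}\|_N^2=(1-b^2/N^2)^{-1/2}\,e^{a^2/(N-b)}.\tag{2}$$

**Lemma 1.** Let $\phi(u)=e^{-u+u^2/2}$ and $\psi(u)=(1+u)\phi(u)$. For every $N>0$,
$$\phi(u)\phi(v)\preceq2e^{6uv},\qquad \psi(u)\psi(v)e^{Nuv}\preceq\Big(1+\frac{27}{N^2}\Big)e^{(N+6)uv}.$$

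*Proof.* By (2), $\|\phi\|_6^2=(36/35)^{1/2}e^{1/5}<2$. This gives the first claim.

For complex $u$ we have $|1+u|^2\le e^{2\operatorname{Re}u+|u|^2}$, so $|\psi(u)|^2\le e^{2|u|^2}$. Therefore
$$\|\psi F\|_m^2\le\frac m{m-2}\|F\|_{m-2}^2\qquad(m>2).\tag{3}$$
Taking $F=1$ and $m=3$ gives $\|\psi-1\|_3^2\le2$. Since $\psi(u)-1=O(u^3)$ at the origin,
$$\sigma^2:=\|\psi-1\|_{N+6}^2\le\frac{54}{(N+6)^3}.$$

If $F(0)=0$, then $\|F\|_{N+4}^2\le\frac N{N+4}\|F\|_N^2$. With (3), this gives $\|\psi F\|_{N+6}\le\tau\|F\|_N$, where
$$\tau^2=\frac{N(N+6)}{(N+4)^2},\qquad 1-\tau^2\ge\frac2{N+6}.$$

Write a general function as $c+F$ with $F(0)=0$. Then $\psi\cdot(c+F)=c+[c(\psi-1)+\psi F]$, and the bracket vanishes at $0$. By orthogonality and Cauchy–Schwarz,
$$\|\psi\cdot(c+F)\|_{N+6}^2\le|c|^2+\big(|c|\sigma+\tau\|F\|_N\big)^2\le|c|^2\Big(1+\frac{\sigma^2}{1-\tau^2}\Big)+\|F\|_N^2 .$$
Since $\sigma^2/(1-\tau^2)\le27/N^2$, the second claim follows. ∎

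### B.2 Proof of Theorem 1

The proof has three parts.

- Part I builds the supermartingale.
- Part II restores the linear and quadratic terms.
- Part III converts the kernel inequality into a bound on the density.

Fix a finite-dimensional subspace $V\subset L^2(\nu)$ of bounded real functions. All kernels below are on $V$. Let $\ell=1/p-16$, so that $\ell\ge1/(2p)\ge16$.

Define a predictable vector $\hat q_t\in V$ and a predictable operator $B_t$ on $V$ by
$$\langle\hat q_t,f\rangle=\int fq_t\,d\nu,\qquad\langle f,B_tg\rangle=\int fg\,q_t\,d\nu .$$
Jensen's inequality gives $\hat q_t\otimes\hat q_t\preceq B_t$. Put $\hat Q=\sum_t\hat q_t\otimes\hat q_t$ and $\eta_t=27\|\hat q_t\|^4/\ell^2$.

**(Part I) The supermartingale.** Let
$$m_t(f)=(1+f(\zeta_t))\,\phi(\langle\hat q_t,f\rangle).$$
With $u=\langle\hat q_t,f\rangle$ and $v=\langle\hat q_t,g\rangle$,
$$\mathbb E[m_t(f)m_t(g)\mid\mathcal F_{t-1}]=\phi(u)\phi(v)\big(1+u+v+\langle f,B_tg\rangle\big)\preceq\psi(u)\psi(v)+\phi(u)\phi(v)\langle f,B_tg\rangle .$$

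Let $L\succeq\ell I$. If $\hat q_t\ne0$, set $N=\ell/\|\hat q_t\|^2$. Then $L-N\hat q_t\otimes\hat q_t\succeq0$, so $K_L$ is $e^{Nuv}$ times a positive semidefinite kernel. Lemma 1 and (1) give
$$\mathbb E[m_t(f)m_t(g)\mid\mathcal F_{t-1}]\,K_L\preceq\big(1+\eta_t+2\langle f,B_tg\rangle\big)K_{L+6\hat q_t\otimes\hat q_t}\preceq(1+\eta_t)K_{L+8B_t}.\tag{4}$$
If $\hat q_t=0$, then (4) follows from (1) alone.

Now define
$$E_t=\Big\{\sum_{i\le t}B_i\preceq2I\Big\},\qquad L_t=\frac1pI-8\sum_{i\le t}B_i,\qquad \mathcal K_t(f,g)=1_{E_t}\,K_{L_t}(f,g)\prod_{i\le t}\frac{m_i(f)m_i(g)}{1+\eta_i}.$$
The events $E_t$ decrease, and $E_t$, $L_t$ and $\eta_t$ are predictable. On $E_t$ we have $L_t\succeq\ell I$. For fixed $f,g$, the variable $\mathcal K_t(f,g)$ is bounded. Thus (4), applied with $L=L_t$, gives $\mathbb E[\mathcal K_t\mid\mathcal F_{t-1}]\preceq\mathcal K_{t-1}$. Hence
$$\mathbb E\,\mathcal K_n\preceq K_{I/p}.\tag{5}$$

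**(Part II) Restoring the removed terms.** Work on $G$, which is contained in $E_n$. Let $w$ be the projection of $\Lambda-1$ onto $V$. Then
$$\mathcal E(f):=e^{-\int f\,d\nu}\prod_t(1+f(\zeta_t))=\Theta(f)\prod_tm_t(f),\qquad\Theta(f)=e^{\langle w,f\rangle-\langle f,\hat Qf\rangle/2}.$$

The eigenvalues of $\hat Q$ lie in $[0,2]$. Apply (2) with $N=\ell$ in each eigendirection, and use $(1-x)^{-1/2}\le e^x$ for $0\le x\le1/4$. This gives
$$\Theta(f)\Theta(g)\preceq\exp\Big(\frac{\|w\|^2}\ell+\frac{\|\hat Q\|_{\rm HS}^2}{\ell^2}\Big)K_{\ell I}.$$
Moreover, $K_{\ell I}\preceq K_{L_n}$, and
$$\sum_t\|\hat q_t\|^4\le\sum_{t,t'}\langle\hat q_t,\hat q_{t'}\rangle^2=\|\hat Q\|_{\rm HS}^2.$$
So $\prod_t(1+\eta_t)\le\exp(27\|\hat Q\|_{\rm HS}^2/\ell^2)$. Since $1/\ell\le2p$, we obtain on $G$
$$\mathcal E(f)\mathcal E(g)\preceq W_V\,\mathcal K_n(f,g),\qquad W_V=\exp\big(2p\|w\|^2+112p^2\|\hat Q\|_{\rm HS}^2\big).$$

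Let $\Psi(f)=\mathbb E[1_G\mathcal E(f)]$. For real coefficients $c_i$, Cauchy–Schwarz gives
$$\Big(\sum_ic_i\Psi(f_i)\Big)^2\le\mathbb E[1_GW_V]\;\mathbb E\Big[\frac{1_G}{W_V}\Big(\sum_ic_i\mathcal E(f_i)\Big)^2\Big].$$
Together with (5), this yields
$$\Psi(f)\Psi(g)\preceq\mathbb E[1_GW_V]\;e^{\langle f,g\rangle/p}\qquad\text{on }V.\tag{6}$$

**(Part III) The density.** Let $c$ be the right side of the bound in Theorem 1. Projections reduce both norms in $W_V$, so $\mathbb E[1_GW_V]\le c$ for every $V$.

For bounded $f$, put $e_f(\omega)=e^{-p\int f\,d\nu}\prod_{s\in\omega}(1+f(s))$. Averaging over the coins, and using the Poisson generating functional, gives
$$\mathbb E[1_Ge_f(\omega)]=\Psi(pf),\qquad\int e_fe_g\,d\mathrm{Poi}(p\nu)=e^{p\langle f,g\rangle}.$$
By (6), every finite linear combination $F$ of the $e_f$ therefore satisfies
$$\big(\mathbb E[1_GF(\omega)]\big)^2\le c\int F^2\,d\mathrm{Poi}(p\nu).$$

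The span of the $e_f$ with $-1\le f\le0$ is an algebra of bounded functions. It contains the constants and generates the $\sigma$-field, so it is dense in $L^2$ of the sum of the two measures. The inequality thus holds for all bounded measurable $F$. The Riesz representation theorem completes the proof. ∎

### B.3 A Finite de Finetti Theorem

**Corollary 1.** Let $\zeta_1,\dots,\zeta_n\in\mathcal S$ be adapted. Suppose they have conditional densities $r_t$ with respect to a probability measure $P$, and that $\frac1n\sum_tr_t=1$ almost surely. Let $R_0=\frac1n\sum_t(r_t-1)\otimes(r_t-1)$ on $L^2(P)$. For $2\le k\le n/32$, the law $P_k$ of a uniformly random ordered $k$-subsample satisfies
$$\frac{k^2}{4n^2}\|\mathbb ER_0\|_{\rm HS}^2\le\chi^2(P_k\,\|\,P^{\otimes k})\le\mathbb E\exp\Big(\frac{112k^2}{n^2}\|R_0\|_{\rm HS}^2\Big)-1 .$$

*Proof.* Since $r_t\le n$, the law $P_k$ has a bounded density. On mean-zero functions, define the symmetric tensors
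$$T_j(f_1,\dots,f_j)=\mathbb E\sum_{t_1,\dots,t_j\text{ distinct}}\ \prod_if_i(\zeta_{t_i}).$$
Take an orthonormal basis of $L^2(P)$ that consists of $1$ and bounded mean-zero functions. With $(n)_j=n!/(n-j)!$, Parseval's identity in the product basis gives
$$1+\chi^2=\sum_{j=0}^k\binom kj\frac{\|T_j\|_{\rm HS}^2}{(n)_j^2}.\tag{7}$$

Apply (6) with $\nu=nP$, $q_t=r_t/n$, $p=k/n$ and $\Pr(G)=1$. Let $V$ be spanned by finitely many mean-zero basis elements. Then $w=0$, the operator $\hat Q$ is a compression of $R_0$, and $\Psi(f)=\sum_jT_j(f,\dots,f)/j!$. Read as a norm bound, (6) says that
$$\sum_j\frac1{j!}\Big(\frac k{n^2}\Big)^j\|T_j|_V\|_{\rm HS}^2\le\mathbb E\exp\big(112p^2\|R_0\|_{\rm HS}^2\big).$$
Since $k\le n/2$, we have $(k-i)/(n-i)^2\le k/n^2$ for $0\le i<k$. Letting $V$ increase and comparing with (7) proves the upper bound.

For mean-zero $f$, the sum $\sum_tf(\zeta_t)$ has terminal compensator zero. Its second moment therefore equals the expected sum of the conditional variances. Subtracting the diagonal terms gives
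$$T_2(f,f)=-\mathbb E\sum_t\Big(\int fr_t\,dP\Big)^2,$$
so $T_2=-n\,\mathbb ER_0$. The term $j=2$ of (7) gives the lower bound. ∎

## C Guarantees for Multi-Rejection Sampling

**Lemma 2.** We have $\|R\|_{\rm op}\le\bar\rho_{\max}$ and $\operatorname{tr}R\le\min(n,|\mathcal Z|\bar\rho_{\max})$. Moreover, $1\le\Gamma\le\bar\rho_{\max}\sqrt{\min(|\mathcal Z|,T)}$.

*Proof.* Note that $\int r_t\,dP'=\int\bar\rho\,dP_{\pi_t}\le\bar\rho_{\max}$ and $\sum_tr_t=n$. By Cauchy–Schwarz,
$$\langle f,Rf\rangle\le\frac1n\sum_t\int r_t\,dP'\int r_tf^2\,dP'\le\bar\rho_{\max}\int f^2\,dP'.$$
Next, $\operatorname{tr}R=\int\frac1n\sum_tr_t^2\,dP'$. The integrand is at most $\min(n,1/\bar\pi)$, and $\int\bar\pi^{-1}dP'\le|\mathcal Z|\bar\rho_{\max}$. Finally, $\Gamma^2\le\|R\|_{\rm op}\operatorname{tr}R$, the rank of $R$ is at most $T$, and $\langle1,R1\rangle\ge1$. ∎

It is convenient to realize the sampler with keys. Let $\xi_t$ be i.i.d. uniform on $[0,1]$, and give $S_t$ the key $n\xi_t/\bar\rho(S_t)$. For $\lambda\le n/\bar\rho_{\max}$, let $\omega_\lambda$ be the multiset of samples with key at most $\lambda$. The accepted set is $\omega_{n/\bar\rho_{\max}}$.

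Given the log and the indices in $\omega_\lambda$, the keys in $\omega_\lambda$ are i.i.d. uniform on $[0,\lambda]$. We may therefore take $D_k$ to be the $k$ accepted samples with the smallest keys, in order. This has two consequences.

- **(K1)** If $|\omega_\lambda|\ge k$, then $D_k$ is a uniformly random ordered $k$-subset of $\omega_\lambda$.
- **(K2)** If $|\omega_\lambda|\le k$, then either $D_k=\bot$ or $\omega_\lambda$ is an initial segment of $D_k$.

**Theorem 2.** Under Assumption 1, for $1\le k\le n/(128\rho)$,
$$\mathrm{err}_k^2\le C\Big[\Big(\frac{k\gamma}n\Big)^2+k\varepsilon^2+\frac kn\Big(\rho\log M+\gamma\sqrt{\log M}\Big)+\delta+e^{-k/2}\Big].$$

*Proof.* Partition the event in Assumption 1 into $G_1,\dots,G_M$ according to the first valid index $j$, and discard null events. Put $\lambda=2k$, $x=k\gamma/n$ and $H=\log M$. Let $b$ be an integer with $1\le b\le n/(128\rho k)$.

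**(Part I) A predictable acceptance rule.** Fix $j$. Since $G_j$ is nonempty, $\pi'/\beta_j\le2\rho$. Let $N=32b\lambda$. Set $\zeta_t=S_t$ with probability
$$\frac{N\pi'(S_t)}{n\beta_j(S_t)}\le1,$$
and $\zeta_t=\emptyset$ otherwise. Include these coins in the filtration.

This is the setting of Theorem 1, with $\nu=NP'$ and $q_t=\pi_t/(n\beta_j)$. On $G_j$,
$$\Lambda=\frac{\bar\pi}{\beta_j}\le2,\qquad\|\Lambda-1\|^2\le N\varepsilon^2,\qquad\|Q\|_{\rm HS}^2\le(1+\varepsilon)^4\Big(\frac{N\gamma}n\Big)^2.$$
Apply the theorem with $p=1/32$ and $G=G_j$, and use $\mathrm{KL}\le\log(1+\chi^2)$. The thinned multiset $\omega$ satisfies
$$\mathrm{KL}\big(\mathrm{Law}(\omega\mid G_j)\,\|\,\mathrm{Poi}(b\lambda P')\big)\le2b\lambda\varepsilon^2+567\Big(\frac{b\lambda\gamma}n\Big)^2+\log\frac1{\Pr(G_j)} .$$

**(Part II) Splitting.** Assign the points of $\omega$ independently and uniformly to $b$ parts, and call the first part $\omega^j$. The same operation turns $\mathrm{Poi}(b\lambda P')$ into $b$ independent copies of $\mathrm{Poi}(\lambda P')$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Hence
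$$\Delta_j:=\mathrm{KL}\big(\mathrm{Law}(\omega^j\mid G_j)\,\|\,\mathrm{Poi}(\lambda P')\big)\le C(k\varepsilon^2+bx^2)+\frac1b\log\frac1{\Pr(G_j)} .$$

By concavity, $\sum_j\Pr(G_j)\log(1/\Pr(G_j))\le H+\delta$. Choose
$$b=\min\big\{\lfloor n/(128\rho k)\rfloor,\ 1+\lfloor\sqrt H/x\rfloor\big\}.$$
Then $bx^2\le x^2+x\sqrt H$ and $H/b\le256k\rho H/n+x\sqrt H$. Thus
$$\sum_j\Pr(G_j)\Delta_j\le C\Big(k\varepsilon^2+x^2+x\sqrt H+\frac{k\rho H}n+\delta\Big).\tag{8}$$

**(Part III) Returning to the actual sampler.** Fix a log in $G_j$. The multisets $\omega_\lambda$ and $\omega^j$ select the samples independently, with respective probabilities
$$a_t=\frac{\lambda\bar\rho(S_t)}n\le\frac1{64},\qquad a_t'=a_t\,\frac{\bar\pi(S_t)}{\beta_j(S_t)} .$$
We have $|a_t'-a_t|\le\varepsilon a_t$ and $a_t\le2a_t'$. For $a_t>0$, it follows that
$$\mathrm{KL}\big(\mathrm{Bern}(a_t')\,\|\,\mathrm{Bern}(a_t)\big)\le\frac{(a_t'-a_t)^2}{a_t(1-a_t)}\le4\varepsilon^2a_t'.$$
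The Donsker–Varadhan inequality gives
$$\mathbb E\Big[\sum_ta_t'\,\Big|\,G_j\Big]=\mathbb E\big[|\omega^j|\,\big|\,G_j\big]\le\Delta_j+(e-1)\lambda.$$
By convexity,
$$\mathrm{KL}\big(\mathrm{Law}(\omega^j\mid G_j)\,\|\,\mathrm{Law}(\omega_\lambda\mid G_j)\big)\le\Delta_j+16k\varepsilon^2 .$$
Two applications of Pinsker's inequality now give
$$\mathrm{TV}\big(\mathrm{Law}(\omega_\lambda\mid G_j),\mathrm{Poi}(\lambda P')\big)\le\sqrt{2\Delta_j+32k\varepsilon^2}.$$

A $\mathrm{Poi}(2kP')$ process has fewer than $k$ points with probability at most $e^{-k/4}$. Otherwise, a random ordered $k$-subset of it has law $P'^{\otimes k}$. By (K1),
$$\mathrm{err}_k\le\delta+e^{-k/4}+\sum_j\Pr(G_j)\sqrt{2\Delta_j+32k\varepsilon^2}.$$
Cauchy–Schwarz and (8) finish the proof. ∎

## D Lower Bounds

### D.1 Fixed Policies

**Theorem 3.** Let $\pi_1,\dots,\pi_n$ be non-random, and let $k\le n/\bar\rho_{\max}$. Then
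$$\mathrm{err}_k\ge1-400\Big(\frac n{k\Gamma}\Big)^2.$$

*Proof.* Put $x=k\Gamma/n$ and $\lambda=k/2$. We may assume $x\ge2$. Lemma 2 gives $\Gamma^2\le n\bar\rho_{\max}$, so $x^2\le k$.

Let $R_0$ be the compression of $R$ to the mean-zero functions. Then
$$\|R_0\|_{\rm HS}^2\ge\Gamma^2-2\|R1\|^2\ge\Gamma^2-2\bar\rho_{\max}^2.$$
Hence $y=(\lambda/n)\|R_0\|_{\rm HS}$ satisfies $y^2\ge(x^2-2)/4\ge x^2/8$.

Let $h$ be the integral kernel of $R_0/\|R_0\|_{\rm HS}$. It is bounded and symmetric, has unit norm in $L^2(P'^{\otimes2})$, and integrates to zero in each argument. Extend it bilinearly to measures. For a finite collection of samples, let $F$ be the sum of $h$ over ordered pairs of distinct members.

**(I) Under the sampler.** Let $N_t$ be the point mass at $S_t$ if its key is at most $\lambda$, and zero otherwise. The $N_t$ are independent, with means $b_t=(\lambda/n)r_tP'$. These have mass at most one and sum to $\lambda P'$. With $\tilde N_t=N_t-b_t$, the degeneracy of $h$ gives
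$$F(\omega_\lambda)=\sum_{t\ne t'}h(\tilde N_t,\tilde N_{t'})-2\sum_th(\tilde N_t,b_t)-\sum_th(b_t,b_t).$$
The last sum equals $(\lambda^2/n)\operatorname{tr}(RR_0)/\|R_0\|_{\rm HS}=\lambda y$. The first two sums are centered and orthogonal, so
$$\operatorname{Var}F(\omega_\lambda)\le2\sum_{t\ne t'}\iint h^2\,db_t\,db_{t'}+4\sum_t\iint h^2\,db_t\,db_t\le4\lambda^2.$$

Let $\mathcal A$ be the event that the output is $\bot$ or has an initial segment with $|F|\ge\lambda y/2$. The count $|\omega_\lambda|$ has mean $\lambda$ and variance at most $\lambda$. By (K2) and Chebyshev's inequality,
$$\Pr(\mathcal A^c)\le\frac{16}{y^2}+\frac2k.$$

**(II) Under $P'^{\otimes k}$.** The values of $F$ on initial segments form a martingale whose final second moment is at most $2k^2$. Doob's inequality gives $\Pr(\mathcal A)\le32/y^2$.

Therefore $\mathrm{err}_k\ge1-48/y^2-2/k\ge1-400/x^2$. ∎

### D.2 Adaptive Policies

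Let $n$ be even, $1\le d\le n/2$ and $0<a\le1/2$. Let $X$ be uniform on $\{1,\dots,d\}$, let $\mathcal Z=\{\pm1\}$, and let $\pi'$ be uniform. For an independent fair sign $U$, set $Y=U$ and $A=1\{Z=U=1\}$. The treatment is thus confounded and has no effect.

The first $n/2$ rounds are uniform. Let $L_x$ be the sum of their outcomes at covariate $x$, and let $J_x\in\{\pm1\}$ be its sign, with ties sent to $+1$. The remaining rounds use
$$\pi(z|x)=\tfrac12+azJ_x,$$
which encourages more often where outcomes were high.

**Theorem 4.** For this design and $k\le n/2$,
$$\mathrm{err}_k\ge1-\frac{Cn}{ka^2d}.$$

**Remark 2.** Assumption 1 holds with $\rho=2$, $\gamma=2\sqrt2$ and $\delta=0$. One may take either $(M,\varepsilon)=(1,a)$ or $(M,\varepsilon)=(2^d,0)$.

- The first choice, with $d=n/2$, shows that the term $k\varepsilon^2$ is needed.
- The second, with $a=1/2$, shows that the term $k\log M/n$ is needed.

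The factor $\rho$ in the latter term is needed too. Adding rounds on a third instrument, which the target never uses, scales $n$ and $\bar\rho_{\max}$ equally and leaves $D_k$ unchanged.

*Proof of Theorem 4.* Here $\bar\rho(s)=(1-azJ_x)/(1-a^2)\le2$. Let $\lambda=k/4$, and let $F$ be the sum of $ZY$ over $\omega_\lambda$. This is the reduced-form moment of the instrumental variable estimator. Given the log, $F$ has variance at most $2\lambda$ and mean
$$\frac\lambda n\bigg[\frac{\sum_{t\le n/2}Z_tY_t-a\sum_x|L_x|}{1-a^2}+\sum_{t>n/2}\bar\rho(S_t)Z_tY_t\bigg].$$
Both sums over $t$ are centered and have variance at most $2n$. The Efron–Stein inequality gives $\operatorname{Var}\sum_x|L_x|\le n$. Hence $\operatorname{Var}F\le Ck$.

Let $v=n/(2d)\ge1$. Then $\mathbb EL_x^2=v$ and $\mathbb EL_x^4\le v+3v^2\le4v^2$. Hölder's inequality gives $\mathbb E|L_x|\ge\sqrt v/2$. Therefore
$$\mathbb EF\le-m,\qquad m=ka\sqrt{\frac d{128n}}.$$

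Let $\mathcal A$ be the event that the output is $\bot$, or that some partial sum of $ZY$ has absolute value at least $m/2$. Given the log, $|\omega_\lambda|$ has mean and variance at most $k/2$. By (K2) and Chebyshev's inequality, the sampler satisfies $\Pr(\mathcal A^c)\le Ck/m^2+2/k$.

Under $P'^{\otimes k}$ the products $ZY$ are independent fair signs, so Kolmogorov's inequality gives $\Pr(\mathcal A)\le4k/m^2$. Both $k/m^2$ and $1/k$ are at most $Cn/(ka^2d)$, which proves the claim. ∎
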